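\documentclass[preprint,amsmath,amssymb]{revtex4}

\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\trn}{^{\rm\scriptscriptstyle T}}
\newcommand{\mR}{\mathbb R}
\newcommand{\cN}{{\cal N}}
\newcommand{\cQ}{{\cal Q}}
\newcommand{\cD}{{\cal D}}

\begin{document}

\title{A Double Exponential Accuracy Law for Uniform Synchronization Under Information Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Master--slave synchronization over a noiseless one-way channel of capacity $R$ is studied under a uniformity requirement: the same transient bound must hold whenever the receiver is switched on, and the coder is not told when this happens. The systems are identical, known, observable and passifiable Lurie systems with a Lipschitz nonlinearity, and the master evolves in a compact set with topological entropy $h$. It is proved that zero limit error is attainable at some finite capacity if and only if $h=0$. For $h>0$ and an exponential transient that the feedback loop can support, the best limit error is a double exponential in $R$, that is, accuracy $\eps$ costs a capacity of order $\log\log(1/\eps)$. For $C^\infty$ systems with stretched exponential or power-law transients the capacity is found to leading order. For typical trajectories of an ergodic SRB measure of a $C^2$ system, with one positive Lyapunov exponent $\lambda$ and one zero exponent, the capacity is asymptotically $c\ln\log(1/\eps)$, where $(\kappa/\lambda)(\exp(\lambda/c)-1)+\kappa/c=1$. Here the decay rate $\kappa$ of the transient is at most half the weakest contraction rate. The Chua and Lorenz systems serve as examples.
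\end{abstract}

\maketitle

\section{Introduction}

Since the work of Pecora and Carroll \cite{PC90}, synchronization of chaotic systems has been understood as a stability property: the slave forgets how and when it was started, and follows the master. If the two systems are linked by a digital channel, the precision with which it can follow is limited by the capacity $R$ of the channel. Limits of this type are the subject of control under information constraints, see the survey \cite{NFZE07}.

Fradkov, Andrievsky and Evans asked how the limit synchronization error depends on $R$. For Lurie systems with a first-order coder they obtained bounds of order $1/R$, first for observer-based synchronization \cite{FAE06} and then for controlled synchronization \cite{FAE08}. They also showed that the error tends to zero if the output error is transmitted at a high rate by a quantizer whose range shrinks with time \cite{FAE07}.

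A second line of research relates the capacity to the entropy of the master \cite{SKH97,DKKH02}. Any capacity above the topological entropy $h$ permits state estimation with any prescribed accuracy \cite{Savkin06,MP16,KY18}. Exponential convergence and preservation of an initial accuracy also have finite thresholds, the estimation entropy \cite{LM18,Kawan16} and the restoration entropy \cite{MP19,KMP20}. In this theory precision costs nothing once a threshold is passed. However, its coder and decoder are started together. The thresholds do not describe a receiver that is switched on, or reset, at a time unknown to the coder and must still converge within a given transient. Such uniformity in the initial time is automatic for an exponentially stable analog coupling.

In this paper the relation between precision and capacity is determined under this uniformity requirement, over all coders and receivers. The setting is that of \cite{FAE08}: a noiseless one-way channel and identical passifiable Lurie systems with a Lipschitz nonlinearity. We assume in addition that the model is known and observable. There are three results.
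\begin{itemize}
\item[--] If $h>0$, no finite capacity gives zero limit error, however slow the transient. If $h=0$, one bit per sample is enough (Theorem 1).
\item[--] If $h>0$ and the transient is exponential, with a rate that the feedback loop can support, the optimal limit error is $\exp(-\exp(\Theta(R)))$. For $C^\infty$ systems and two families of slower transients the capacity is found to leading order (Theorem 2).
\item[--] For typical trajectories of a $C^2$ system with an ergodic Sinai--Ruelle--Bowen (SRB) measure having one positive and one zero Lyapunov exponent, the constant in the double exponential is found exactly, for transient rates up to half the weakest contraction rate (Theorem 3).
\end{itemize}

The mechanism is as follows. A receiver that knows the state accurately can predict the master far ahead, so information about each chaotic event must be sent long before the event. A receiver switched on after that transmission has missed it, so the information must be sent again, and again for still later receivers. Each repetition costs $h$ bits per unit time.

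A similar effect is known in the broadcasting of a fixed video to viewers who arrive at arbitrary times. Our layered coder combines the idea of pyramid and harmonic broadcasting \cite{VI96,JT97} with the spanning-set coders of \cite{Savkin06,MP16}. Our lower bounds use telescoping sums of conditional entropies, as do the converses for such broadcasting \cite{ES06,EK06} and for priority encoding \cite{PET96}. The difference is that here the message moves, and its digits gain significance at rates set by the Lyapunov exponents. For stationary schemes, the negative part of Theorem 1 is related to the classical fact that the remote past of a finite-valued process carries no entropy \cite{RS61}.

\section{Description of the synchronization problem}\label{Sec:prob}

The master and the slave are described by
\begin{align}
&\dot x=Ax+B\ph(y_1),\qquad y_1=Cx,\label{master}\\
&\dot z=Az+B\ph(y_2)+Bu,\qquad y_2=Cz,\label{slave}
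\end{align}
where $x,z\in\mR^n$, and the outputs $y_1,y_2$ and the control $u$ are scalar. The synchronization error is $e=z-x$. The following is assumed throughout.
\begin{itemize}
\item[A1.] The function $\ph$ is Lipschitz, with constant $L_\ph$.
\item[A2.] The pair $(A,C)$ is observable, and the linear part is hyper-minimum phase: the numerator of its transfer function is a Hurwitz polynomial of degree $n-1$ with positive coefficients.
\item[A3.] The state $x(0)$ lies in a compact forward invariant set $\Omega$.
\end{itemize}

The unit of time is the sampling period. The symbol $\log$, all entropies and all exponents refer to base 2, while $\ln$ is the natural logarithm. The letter $\Gamma$ stands for positive constants that do not depend on the accuracy, the capacity or the time. Let $F^t$ be the flow of \eqref{master}, let $F=F^1$, and let $h$ be the topological entropy of $F$ on $\Omega$. Fix $L>0$ such that
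\begin{align}
\|F^tx-F^tx'\|\le\Gamma2^{Lt}\|x-x'\|,\qquad x,x'\in\Omega,\quad t\ge0.\label{L}
\end{align}

{\it Coder}. At each instant $k=1,2,\dots$ a symbol $Z_k$ from an alphabet of at most $2^R$ letters is delivered without error or delay. It may be any Borel function of $x(0)$. Every such coder can be realized causally from the output. Indeed, subtracting the response to $\ph(y_1)$ from $y_1$ on $[0,1]$ leaves $C\exp(At)x(0)$, which determines $x(0)$.

{\it Receiver}. The receiver is switched on at an integer instant $a\ge0$, with an arbitrary state $z(a)\in\Omega$. It forms $u(t)$ from $a$, $t$, the symbols received during $(a,t]$ and the output $y_2$ on $[a,t]$. Any rule that gives a unique solution of \eqref{slave} is allowed. Memory and computation are not restricted. The coder does not depend on $a$.

{\it Goal}. We say that {\it uniform synchronization} with transient $\beta$ and limit error $\eps$ is achieved if
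\begin{align}
\|e(t)\|\le\beta(t-a)+\eps,\qquad t\ge a,\label{goal}
\end{align}
for all $a$ and all $x(0),z(a)\in\Omega$. Here $\beta$ is bounded and tends to zero. We call $t-a$ the {\it age} of the receiver. A dynamic receiver that recovers according to \eqref{goal} from a reset of its internal state, at any sampling instant, is a particular case. We mostly take
\begin{align}
\beta(s)=M2^{-g(s)},\label{beta}
\end{align}
where $g$ is continuous, concave, strictly increasing and unbounded, with $g(0)=0$. For fixed $M$ and $g$, let $R(\eps)$ be the least capacity for which \eqref{goal} can be achieved.

{\it Controller}. For the upper bounds the static feedback of \cite{FAE08} is sufficient. Let $\kappa_0\ln2$ be the distance from the imaginary axis to the zeros of the numerator in A2. For $0<\kappa'<\kappa_0$, the Passification theorem (see Appendix) gives $P=P\trn>0$ and $K$ such that $PB=C\trn$ and $PA_K+A_K\trn P\le-2\kappa'(\ln2)P$, where $A_K=A-BKC$. Given a decoded estimate $\bar x(t)$ of $x(t)$, put $u=-(K+L_\ph)(y_2-C\bar x)$. Then
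\[
\dot e=A_Ke+B\big[\ph(y_2)-\ph(y_1)-L_\ph Ce\big]+(K+L_\ph)BC(\bar x-x).
\]
The product of the square bracket and $e\trn PB=Ce$ is nonpositive. Differentiating $e\trn Pe$ therefore gives
\begin{align}
\|e(t)\|\le\Gamma2^{-\kappa'(t-a)}+\Gamma\int_a^t2^{-\kappa'(t-t')}\|\bar x(t')-x(t')\|\,dt'.\label{iss}
\end{align}
Suppose that $\lim_{s\to\infty}g(s)/s<\kappa_0$, and take $\kappa'$ between these two numbers. Since $g$ is subadditive, \eqref{iss} shows that a decoder satisfying
\begin{align}
\|\bar x(t)-x(t)\|\le\Gamma\big(2^{-g(t-a)}+\eps\big)\label{dec}
\end{align}
gives the same bound for $\|e(t)\|$, with a larger constant. A constant factor in front of $\eps$ does not affect any of the asymptotic formulas below. Hence it is enough to construct decoders satisfying \eqref{dec}.

\section{Coding procedures}\label{Sec:coding}

Let $\cN(T,\delta)$ be the least number of trajectories in $\Omega$ such that every trajectory in $\Omega$ stays within $\delta$ of one of them on $[0,T]$. For integer $T\ge1$ and $0<\delta\le1$ we have
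\begin{align}
\cN(T,\delta)\le\Gamma2^{\bar hT}\delta^{-n}.\label{cover}
\end{align}
By \eqref{L} one can always take $\bar h=nL$. If $\ph\in C^\infty$, one can take any $\bar h>h$, with $\Gamma$ depending on $\bar h$ (see Appendix).

{\it Layered coder}. Choose integers $1=T_0<T_1<\dots<T_N$, each dividing the next, and put $\eps_j=2^{-g(2T_{j+1})}$. Layer $j$, $0\le j<N$, divides time into frames $(iT_j,(i+1)T_j]$. During frame $i$ it sends the index of a trajectory that approximates the master within $\eps_j$ on $[(i+1)T_j,(i+2)T_j]$, together with the residue of $i$ modulo $T_{j+1}/T_j$. This takes
\[
b_j=\big\lceil\log\big(\cN(T_j,\eps_j)\,T_{j+1}/T_j\big)\big\rceil
\]
bits per frame. All layers fit into a channel of capacity
\begin{align}
R=\Big\lceil\sum_{j<N}b_j/T_j\Big\rceil.\label{layers}
\end{align}
To see this, assign bit positions in the order $j=0,1,\dots$. The lower layers leave at least $b_j$ free positions in a frame of layer $j$, and the same positions can be used in every frame.

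A receiver of age at least $2T_j$ has heard the whole frame of layer $j$ that describes the present. It uses the highest such layer, and it outputs a fixed point of $\Omega$ until age 2. At ages in $[2T_j,2T_{j+1}]$ its error is at most $\eps_j\le2^{-g(t-a)}$. Thus \eqref{dec} holds as soon as
\begin{align}
g(2T_N)\ge\log(1/\eps),\label{enough}
\end{align}
with a constant that does not depend on the choice of the $T_j$. This decoder needs no clock. If it knows the time modulo $T_j$, it can locate a frame of layer $j$ and read from it the time modulo $T_{j+1}$.

{\it Forecast coder}. The second procedure is intended for $g(s)=\kappa s$ and has two parameters, $c'>0$ and $v\in(0,1)$. Put
\[
S=\lceil\kappa^{-1}\log(1/\eps)\rceil,\quad s_0=\lceil(\ln S)^2\rceil,\quad b=\lceil\sqrt{\ln S}\,\rceil,\quad J=\lceil c'\ln(2S)/b\rceil.
\]
The transmitted stream has three parts.
\begin{itemize}
\item[--] A layered coder with $T_j=2^j$ and limit error $2^{-\kappa s_0}$. By \eqref{cover} and \eqref{layers} its rate is $O(\ln s_0)$.
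\item[--] One layer with frame length $\lfloor S/2\rfloor$ and accuracy $\eps$. Its rate is $O(1)$, and it serves all receivers of age at least $S$.
\item[--] At every instant $k$, a further $J$ packets of $b$ bits each. A packet has a {\it scale} $d\in[1,2S]$ and a {\it table}, which assigns a $b$-bit label to every cube of the grid with side $2^{-\kappa d}$. The packet carries the label of the cube containing the forecast $x(k+\lceil vd\rceil)$.
\end{itemize}
Scales and tables are repeated with period $S$. Within one period they are drawn independently: each scale with density $1/(d\ln(2S))$, and each label uniformly, as in random binning \cite{Cover75}. One realization will be fixed in Sec.~\ref{Sec:typ}. The total rate is $(c'+o(1))\ln S$.

At ages below $S$ the decoder outputs any trajectory in $\Omega$ that is consistent with all the symbols received so far. Owing to the first part of the stream there is a constant $\Gamma_1$, independent of $\eps$ and $c'$, with the following property. Two trajectories that produce the same symbols during $(a,a+t]$, $0\le t\le s_0$, are within $\Gamma_12^{-\kappa t}$ of each other at time $a+t$.

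\section{Evaluation of the guaranteed synchronization error}\label{Sec:eval}

{\bf Theorem 1.} {\it Let A1--A3 hold. If $h>0$, then for every finite $R$ and every transient $\beta$ the limit errors achievable in \eqref{goal} are bounded away from zero. If $h=0$, then \eqref{goal} is achievable with $\eps=0$ and $R=1$ for some transient $\beta$.}

Below, $\log^*y$ is the number of times $\log$ must be applied to $y$ to obtain a value not exceeding 1.

{\bf Theorem 2.} {\it Let A1--A3 hold, let $h>0$, and let $M$ in \eqref{beta} be fixed and sufficiently large, depending on the system and on $g$. Let $\eps\to0$.

(a) If $g(s)=\kappa s$ with $0<\kappa<\kappa_0$, then
\begin{align}
c_-\ln\log(1/\eps)-O(1)\le R(\eps)\le c_+\ln\log(1/\eps)+O(1),\label{law}
\end{align}
where
\[
c_-=\frac{h}{\ln(1+L/\kappa)},\qquad c_+=\min_{\rho=2,3,\dots}\frac{\bar h+2n\kappa\rho}{\ln\rho}.
\]

(b) If $\ph\in C^\infty$ and $g(s)=s^\alpha$ with $0<\alpha<1$, then
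\[
R(\eps)=(h+o(1))\,\frac{\ln\ln\log(1/\eps)}{\ln(1/\alpha)}.
\]

(c) If $\ph\in C^\infty$ and $g(s)=\alpha\log(1+s)$ with $\alpha>0$, then $R(\eps)=(h+o(1))\log^*(1/\eps)$.}

All the lower bounds follow from one inequality, which counts the repetitions described in the Introduction. For a constant $\Gamma_0>0$ put
\[
G(p)=p+1+g^{-1}\big(L(p+1)+\Gamma_0\big),\qquad p_0=0,\quad p_{j+1}=G(p_j).
\]
Let $\Lambda$ be the piecewise linear function with nodes $\Lambda(p_j)=j$.

{\bf Lemma 1.} {\it Let $0<h'<h$ and let $\beta$ have the form \eqref{beta}. There is $\Gamma_0$, independent of $\eps$ and $R$, such that every scheme satisfying \eqref{goal} with $0<\eps\le2^{-\Gamma_0}$ obeys}
\begin{align}
R\ge h'\big(\Lambda(Q)-2\big),\qquad Q=\big(\log(1/\eps)-\Gamma_0\big)/L.\label{count}
\end{align}

{\it Proof}. We use the following fact, here and in Sec.~\ref{Sec:typ}. Let $\cQ$ be a finite Borel partition and $\mu$ a probability measure on $\Omega$. Outside a set of arbitrarily small measure, the atom $\cQ(x)$ can be recovered from any point within some distance $r>0$ of $x$. This follows by approximating the atoms from inside by compact sets.

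{\it Step 1: what a window of symbols must contain.} By the variational principle \cite{Walters82} there are an invariant measure $\mu$ and a finite partition $\cQ$ with $h_\mu(F,\cQ)>h'$. Let $x(0)$ have law $\mu$. Put $D_k=\cQ(x(k))$ and $\cD_k=(D_0,\dots,D_k)$, so that $H(D_k\mid\cD_{k-1})\ge h_\mu(F,\cQ)$. By the fact above and Fano's inequality, there is $r>0$ such that an estimate of $x(k)$ with error at most $r$ leaves $D_k$ a conditional entropy of at most $h_\mu(F,\cQ)-h'$.

Switch a receiver on at time $k-s$ in a fixed state. The point of $\Omega$ nearest to $z(k)$ is a function of $Z_{k-s+1},\dots,Z_k$, and it is within $2(M2^{-g(s)}+\eps)$ of $x(k)$. By \eqref{L}, for a suitable $\Gamma_0$ its image under $F^\ell$ is within $r$ of $x(k+\ell)$ whenever
\begin{align}
g(s)\ge L\ell+\Gamma_0,\qquad 1\le\ell\le Q.\label{pred}
\end{align}
Under these conditions
\begin{align}
I(Z_{k-s+1},\dots,Z_k;D_{k+\ell}\mid\cD_{k+\ell-1})\ge h'.\label{info}
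\end{align}

For integers $w,p\ge0$ let $\Phi(w,p)$ be the time average over $t$ of
\[
H(Z_t\mid Z_{t-w},\dots,Z_{t-1},\cD_{t+p}).
\]
The averages are taken along a sequence of horizons for which all of them converge; such a sequence exists by a diagonal argument. The function $\Phi$ takes values in $[0,R]$ and is nonincreasing in each argument. Put $\Delta(w,p)=\Phi(w,p-1)-\Phi(w,p)\ge0$. Expand \eqref{info} by the chain rule and average over $k$. With $q=\ell+s-1$, this gives
\begin{align}
\sum_{p=\ell}^{q}\Delta(q-p,p)\ge h'.\label{diag}
\end{align}

{\it Step 2: what one symbol can contain.} If $w(p)$ is nondecreasing, then $\Delta(w(p),p)\le\Phi(w(p-1),p-1)-\Phi(w(p),p)$. Consequently
\begin{align}
\sum_{p\ge1}\Delta(w(p),p)\le R.\label{path}
\end{align}
We average \eqref{path} over a family of paths. The gaps $p_{j+1}-p_j$ increase, so $\Lambda$ is concave. The function $G$ is convex and maps $p_j$ to $p_{j+1}$, so
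\begin{align}
\Lambda(G(p))\le\Lambda(p)+1.\label{abel}
\end{align}
For $\theta\in[0,1)$ let $w_\theta(p)$ be the integer $w\ge0$ for which
\[
\Lambda(p+w)-\Lambda(p)\le\theta<\Lambda(p+w+1)-\Lambda(p).
\]
By concavity $w_\theta(p)$ is nondecreasing in $p$. If $p\le q$ and $q+1\le G(p)$, then by \eqref{abel} the set of $\theta$ with $w_\theta(p)=q-p$ has length $\Lambda(q+1)-\Lambda(q)$. Integrating \eqref{path} over $\theta$, we obtain
\begin{align}
R\ge\sum_q\big(\Lambda(q+1)-\Lambda(q)\big)\sum_{1\le p\le q,\ G(p)\ge q+1}\Delta(q-p,p).\label{avg}
\end{align}

{\it Step 3: comparison.} Take an integer $q\in[p_1,Q]$, and let $\ell$ be the least nonnegative integer with $G(\ell)\ge q+1$. Then $1\le\ell\le q$, and
\[
s=q+1-\ell>G(\ell-1)-\ell=g^{-1}(L\ell+\Gamma_0).
\]
So \eqref{pred} holds, and by \eqref{diag} the inner sum in \eqref{avg} is at least $h'$. Summing over these $q$ and using $\lceil p_1\rceil\le p_2$ gives \eqref{count}. $\square$

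{\it Proof of Theorem 1}. Every transient is bounded by one of the form \eqref{beta}. Indeed, choose $0=t_0<t_1<\dots$ with increasing gaps so that $\beta\le2^{-j}$ on $[t_j,\infty)$ for $j\ge1$, and let $g$ be piecewise linear with $g(t_j)=j$. Since $\Lambda$ is unbounded, the first assertion follows from Lemma 1.

If $h=0$, choose increasing powers of two $T_j$, $j\ge1$, with $\lceil\log\cN(T_j,2^{-j})\rceil\le2^{-j}T_j$. Use the layered coder with these infinitely many layers and accuracies $2^{-j}$. Omit the frame numbers, since the receiver may use a clock. The layers fit into one bit per sample. The decoding error is bounded by a function of the age that tends to zero, and by \eqref{iss} so is $\|e(t)\|$. $\square$

{\it Proof of Theorem 2}. As $p\to\infty$, we have $G(p)=(1+L/\kappa)p+O(1)$ in case (a), $\ln G(p)=\alpha^{-1}\ln p+O(1)$ in case (b), and $\log G(p)=Lp/\alpha+O(1)$ in case (c). Up to a bounded term, $\Lambda(Q)$ is accordingly
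\[
\frac{\ln Q}{\ln(1+L/\kappa)},\qquad\frac{\ln\ln Q}{\ln(1/\alpha)},\qquad\log^*Q.
\]
Lemma 1 with $h'\to h$ gives the lower bounds in (b) and (c). In case (a) it gives, for every $h'<h$,
\begin{align}
R(\eps)\ge\frac{h'}{\ln(1+L/\kappa)}\,\ln\log(1/\eps)-O(1).\label{lowa}
\end{align}
The bounded term in \eqref{lowa} depends on $h'$. The left inequality of \eqref{law} is therefore proved, and is claimed, only in the following slightly narrower form: it holds with any constant smaller than $c_-$ in place of $c_-$. Equivalently, $R(\eps)\ge(c_--o(1))\ln\log(1/\eps)$.

For the upper bound in (a), take $T_j=\rho^j$. By \eqref{cover}, $b_j/T_j\le\bar h+2n\kappa\rho+O(\rho^{-j})$. Condition \eqref{enough} holds with $N=\ln\log(1/\eps)/\ln\rho+O(1)$, and \eqref{layers} gives the claim.

In cases (b) and (c), fix $\nu>0$ and a large power of two $T_1$. For $j\ge1$ let $T_{j+1}$ be the largest power of two with $g(2T_{j+1})\le\nu T_j$. Since $g(s)/s\to0$, we have $T_{j+1}\ge2T_j$. In both cases $\log T_{j+1}\le\Gamma g(2T_{j+1})$, so \eqref{cover} gives
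\[
b_j/T_j\le\bar h+O(\nu)+O(1/T_j),\qquad j\ge1.
\]
Moreover, $\ln T_{j+1}=\alpha^{-1}\ln T_j+O(1)$ in case (b), and $\log T_{j+1}=\nu T_j/\alpha+O(1)$ in case (c). Thus \eqref{enough} holds with $N=\ln\ln\log(1/\eps)/\ln(1/\alpha)+O(1)$ and $N=\log^*(1/\eps)+O(1)$, respectively. The constant in \eqref{dec} does not depend on $\nu$ or $\bar h$, so we may let $\nu\to0$ and $\bar h\to h$. $\square$

{\it Remark 1}. Case (a) says that for every $c<c_-$ and all large $R$, the best limit error lies between $\exp(-\Gamma\exp(R/c))$ and $\exp(-\Gamma^{-1}\exp(R/c_+))$. For $\ph\in C^\infty$, taking $\bar h=h+\kappa$ and $\rho\approx1/(\kappa\ln(1/\kappa))$ shows that $c_+/c_-\to1$ as $\kappa\to0$.

{\it Remark 2}. The Lurie form is used only to recover the state from $y_1$ and to derive \eqref{iss}. Theorems 1--3 therefore also hold for remote estimation of any autonomous system with a Lipschitz vector field, with the same smoothness assumptions, if the coder has access to the state. In that case $z$ is the estimate, and the restriction $\kappa<\kappa_0$ is not needed.

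\section{Evaluation of the error for typical trajectories}\label{Sec:typ}

To find the exact constant in the double exponential law, let the master trajectory be drawn from an invariant measure. We add the following assumption.
\begin{itemize}
\item[A4.] $\ph\in C^2$, and $\mu$ is a flow-invariant probability measure on $\Omega$ that is ergodic for $F$. Its Lyapunov exponents are a simple $\lambda>0$, a simple zero, and others not exceeding $-\sigma<0$. Also $h_\mu(F)=\lambda$, which is equivalent to $\mu$ being an SRB measure \cite{LS82,LY85}.
\end{itemize}
Let $R(\eps,\eta)$ be the least capacity of a scheme with the following property. For each $a$, and for all $x(0)$ outside a set of $\mu$-measure at most $\eta$, inequality \eqref{goal} holds for all $t\ge a$ and all $z(a)\in\Omega$. The exceptional set may depend on $a$.

{\bf Theorem 3.} {\it Let A1--A4 hold. Let $\beta(s)=M2^{-\kappa s}$, where $0<\kappa<\kappa_0$, $\kappa\le\sigma/2$, and $M$ is fixed and sufficiently large. Then
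\[
\lim_{\eta\to0}\liminf_{\eps\to0}\frac{R(\eps,\eta)}{\ln\log(1/\eps)}=\lim_{\eta\to0}\limsup_{\eps\to0}\frac{R(\eps,\eta)}{\ln\log(1/\eps)}=c,
\]
where $c$ is the unique positive root of}
\begin{align}
\frac{\kappa}{\lambda}\Big(\exp\frac{\lambda}{c}-1\Big)+\frac{\kappa}{c}=1.\label{c}
\end{align}

The left side of \eqref{c} decreases from infinity to zero and exceeds $2\kappa/c$. So the root is unique, and the number $v=1-\kappa/c$ satisfies
\begin{align}
\frac12<v<1,\qquad\frac1\lambda\ln\Big(1+\frac{\lambda v}{\kappa}\Big)=\frac{1-v}{\kappa}=\frac1c.\label{v}
\end{align}
Both halves of the proof use Lemma 2 of the Appendix, which linearizes the flow along a typical trajectory. We write $x_t=F^tx$.

\subsection{Lower bound}

The receiver has to learn the phase along the trajectory as well as the chaotic events. We add the digits of the phase to the argument of Lemma 1.

{\it Step 1: two kinds of information.} Fix $0<\kappa_2<\kappa_1<\kappa$ and a large integer $m$. Put
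\[
q=\kappa_1/\lambda,\qquad m_1=\lfloor m(q+v)\rfloor-2,\qquad m_2=\lfloor m\kappa_2\rfloor-1.
\]
Let $x$ have law $\mu$. Let $\xi_1,\xi_2,\dots$ be fair bits, independent of each other and of $x$. Put $\xi=\vartheta\sum_j2^{-j}\xi_j$, where $\vartheta>0$ is small. Start the master at $F^\xi x$; this point also has law $\mu$.

Let $\zeta$ be the unstable partition described in the Appendix, and let $\cD_k$ be the $\sigma$-algebra generated by $\zeta(x_k)$. It increases with $k$. Since $H(F^{-m_1}\zeta\mid\zeta)=m_1\lambda$, there is a finite partition $\cQ$, coarser than $F^{-m_1}\zeta$, with $H(\cQ\mid\zeta)\ge m_1\lambda-1$. For a window $(k-s,k]$ put $p=\lfloor qs\rfloor$, $j=\lfloor\kappa_2s\rfloor$, and
\[
Z=(Z_{k-s+1},\dots,Z_k),\qquad Y=\big(\cQ(x_{k+p}),\xi_{j+1},\dots,\xi_{j+m_2}\big).
\]

{\it Step 2: the window determines $Y$.} Let $\eta'>0$. We claim that for small $\vartheta$ there is $s_1$, independent of $\eps$ and $k$, such that $Y$ can be guessed from $Z$ and $\cD_{k+p}$ with error probability at most $\eta+\eta'$, whenever $s_1\le s\le S=\lceil\kappa^{-1}\log(1/\eps)\rceil$.

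A receiver switched on at $k-s$ in a fixed state yields a point $z(k)$ that is a function of $Z$. Except with probability $\eta$, it is within $\Gamma2^{-\kappa s}$ of $F^\xi x_k$. Since $\lambda p\le\kappa_1s$, Lemma 2(i) shows that $F^pz(k)$ is then within $\Gamma\vartheta+o(1)$ of $x_{k+p}$, outside an event whose probability tends to zero as $s\to\infty$. For small $\vartheta$ this determines $\cQ(x_{k+p})$ outside a further event of arbitrarily small probability.

For the phase, choose a $\zeta$-measurable map $\pi$ with $\pi(y)\in\zeta(y)$ almost everywhere. The point $\tilde x=F^{-p}\pi(x_{k+p})$ is $\cD_{k+p}$-measurable. Fix $\kappa_3\in(\kappa_2,\kappa_1)$. By \eqref{unst}, $\|\tilde x-x_k\|\le2^{-\kappa_3s}$ with probability tending to one. Equilibria have $\mu$-measure zero, and for small $\vartheta$ we have
\[
\|F^tx_k-F^{t'}x_k\|\ge\tfrac12\|\dot x_k\|\,|t-t'|,\qquad t,t'\in[0,\vartheta].
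\]
Hence a minimizer $t\in[0,\vartheta]$ of $\|F^t\tilde x-z(k)\|$ is within $\Gamma2^{-\kappa_3s}/\|\dot x_k\|$ of $\xi$. As $\xi$ is uniform and $\kappa_3>\kappa_2$, this determines $\xi_1,\dots,\xi_{j+m_2}$ outside an event whose probability tends to zero. The probabilities of these auxiliary events do not depend on $k$, by invariance of $\mu$. The claim follows.

Take $\eta$ and $\eta'$ so small, depending on $\cQ$ and $m_2$, that Fano's inequality gives $H(Y\mid Z,\cD_{k+p})\le2$. Then
\begin{align}
I(Z;Y\mid\cD_{k+p},\xi_1,\dots,\xi_j)\ge m_1\lambda+m_2-3.\label{info2}
\end{align}

{\it Step 3: summation over window lengths.} Let $\Phi(w,p,j)$ be the time average, taken as in Lemma 1, of
\[
H(Z_t\mid Z_{t-w},\dots,Z_{t-1},\cD_{t+p},\xi_1,\dots,\xi_j).
\]
It lies in $[0,R]$ and is nonincreasing in all three arguments. The variable $Y$ is determined by $\cD_{k+p+m_1}$ and $\xi_1,\dots,\xi_{j+m_2}$. So \eqref{info2} and the chain rule give
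\begin{align}
\sum_{w=0}^{s-1}\big[\Phi(w,p+s-1-w,j)-\Phi(w,p+s-1-w+m_1,j+m_2)\big]\ge m_1\lambda+m_2-3.\label{diag2}
\end{align}
For $\theta\in[0,1)$ define
\begin{align*}
\Psi_\theta(s)&=\Phi\big(\lfloor\theta s\rfloor,\ \lfloor qs\rfloor+s-1-\lfloor\theta s\rfloor,\ \lfloor\kappa_2s\rfloor\big),\\
l_\theta&=\Big\lceil m\max\Big\{1,\frac{q+v}{q+1-\theta}\Big\}\Big\rceil.
\end{align*}
When $s$ increases by $l_\theta$, the first argument does not decrease. The second grows by at least $(q+1-\theta)l_\theta-2\ge m_1$, and the third by at least $\kappa_2l_\theta-1\ge m_2$. Since $\lfloor\theta s\rfloor$ is uniform on $\{0,\dots,s-1\}$ for uniform $\theta$, \eqref{diag2} implies
\[
\int_0^1\big[\Psi_\theta(s)-\Psi_\theta(s+l_\theta)\big]d\theta\ge\frac{m_1\lambda+m_2-3}{s}.
\]
Sum over $s_1\le s\le S$. For each $\theta$ the left side telescopes to at most $Rl_\theta$. Therefore
\[
R\Big\{1+m\Big[1-v+(q+v)\ln\Big(1+\frac vq\Big)\Big]\Big\}\ge(m_1\lambda+m_2-3)\ln\frac{S}{s_1}.
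\]
Let $\eps\to0$, then $\eta\to0$, then $m\to\infty$, and finally $\kappa_1,\kappa_2\to\kappa$. The first limit in the theorem is then at least
\[
\frac{\lambda(q+v)+\kappa}{(q+v)\ln(1+v/q)+1-v},\qquad q=\kappa/\lambda.
\]
By \eqref{v} this ratio equals $c$.

\subsection{Upper bound}

Fix $c'>c$ and use the forecast coder with $v$ from \eqref{v}. The same packet will resolve the unstable direction for receivers whose present precedes its forecast instant, and the phase for the other receivers.

Fix $a$ and $x=x(a)$, and count time from $a$. For $x'\in\Omega$ put $\delta_t=F^tx'-F^tx$. Call $x'$ {\it $s$-critical} if $\|\delta_t\|\le\Gamma_12^{-\kappa t}$ for all integers $0\le t<s$, and this inequality fails at $t=s$. This notion does not involve the code. The decoder satisfies \eqref{dec} unless, for some $s\in(s_0,S]$, an $s$-critical point produces the same packets as $x$ during $(0,s]$. We estimate the probability of this event over the choice of the code, for $\mu$-typical $x$ and large $s$.

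{\it Step 1: coordinates.} Let $\mathbf e_+$ and $\mathbf e_0$ be unit vectors in the unstable and neutral directions at $x_s$, and let $\Pi_+$, $\Pi_0$ be the corresponding Oseledets projections. For an $s$-critical point write
\[
(\Pi_++\Pi_0)\delta_s=2^{-\kappa s}(\omega_1\mathbf e_++\omega_2\mathbf e_0).
\]
Put $U_t=2^{-\kappa s+\lambda(t-s)^+}$, where $y^+=\max(y,0)$. By Lemma 2(ii) there is $\gamma>0$ such that
\begin{align}
\big\|\delta_t-2^{-\kappa s}DF^{t-s}(x_s)(\omega_1\mathbf e_++\omega_2\mathbf e_0)\big\|\le2^{-\gamma s}U_t,\qquad vs\le t\le s+\frac{\kappa s}{\kappa+\lambda}.\label{lin}
\end{align}
We have $\Gamma_12^{-\kappa s}<\|\delta_s\|\le\Gamma2^{-\kappa s}$. Together with \eqref{osel} and \eqref{lin} at $t=s$, this gives
\begin{align}
\max(|\omega_1|,|\omega_2|)=2^{o(s)}.\label{shell}
\end{align}

{\it Step 2: counting packets.} A packet of scale $d$ sent at time $k\in\{1,\dots,s\}$ refers to the instant $t=k+\lceil vd\rceil$. It is of {\it kind 1} if $t>s$ and of {\it kind 2} otherwise. Define its {\it resolution} $\chi$ by $2^{-\kappa d}=2^{-\chi}U_t$, that is,
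\[
\chi=\kappa(d-s)+\lambda(t-s)^+.
\]
We use only packets with $0\le\chi\le\tau=\gamma's$, where $0<\gamma'<\min(\gamma,\kappa)$ is small. Their instants $t$ lie in the range of \eqref{lin}. For kind 2 this holds because $d\ge s$. For kind 1 we have $vd\ge t-s-1$, whence $t-s\le1+v(\kappa+\gamma')s/(\kappa+\lambda v)$. As $v<1$, this is at most $\kappa s/(\kappa+\lambda)$ for small $\gamma'$ and large $s$.

Consider a band of resolutions of length $\ell$ inside $[0,\tau]$. A packet sent at time $k\le(1-v)s-v\tau/\kappa-1$ is of kind 2 and falls in this band with probability at least
\[
\frac{\ell}{(\kappa s+\tau)\ln(2S)}.
\]
For a packet sent at time $k=s-w$, $0\le w<vs$, put $\chi_0=(\kappa+\lambda v)d-\kappa s-\lambda w$. If $\chi_0\ge0$, then $vd>w$, so the packet is of kind 1 and $\chi_0\le\chi\le\chi_0+\lambda$. It is therefore of kind 1 and in the band with probability at least
\[
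\frac{\ell-\lambda}{(\kappa s+\lambda w+\tau)\ln(2S)}.
\]
All scales involved lie in $[1,2S]$. Now sum over $k$, using $J/\ln(2S)\ge c'/b$ and the two identities in \eqref{v}. For each kind, the expected number of packets in the band is at least $(c'/c-O(\gamma')-o(1))\ell/b$ as $\ell\to\infty$.

Fix $\gamma'$ and $\nu>0$ so that this is at least $(1+3\nu)\ell/b$ for large $\ell$. Fix an integer $m\ge4+7/\nu$ and divide $[0,\tau]$ into $m$ bands of length $\ell=\tau/m$. The packets in the window are independent, because $s\le S$. By the Chernoff bound, except with probability $2m\exp(-s/(\Gamma b))$, every band contains at least $(1+2\nu)\ell/b$ packets of each kind. From now on we condition on scales with this property.

{\it Step 3: excluding critical points.} Formulas \eqref{lin} and \eqref{osel} have two consequences for the packets in use, when $s$ is large.

First, take all critical points whose coordinates $(\omega_1,\omega_2)$ lie in one square of side $2^{-\tau-\ell}$. At the instant $t$ of a packet, their images form a set of diameter at most
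\[
\big(2^{-\tau-\ell+o(s)}+2^{1-\gamma s}\big)U_t<2^{-\kappa d}.
\]
So they occupy at most $2^n$ cubes of the packet's grid.

Second, let the packet be of kind $i$ and let $|\omega_i|\ge2^{-\chi+\ell}$. Apply $\Pi_+$ to \eqref{lin} if $i=1$, and $\Pi_0$ if $i=2$. We obtain
\[
\|\delta_t\|\ge2^{-\chi+\ell-o(s)}U_t>\sqrt n\,2^{-\kappa d}.
\]
So $F^tx'$ and $F^tx$ lie in different cubes. We then say that the packet {\it separates} $x'$ from $x$.

For a critical point, let $r_i$ be the least nonnegative integer with $|\omega_i|\le2^{-\tau+r_i\ell}$, and put $r=r_1+r_2$. By \eqref{shell}, $r_i\le m+1$ and $r\ge m$. The points with given $(r_1,r_2)$ split into at most $9\cdot2^{(r+2)\ell}$ groups, each lying in one square. Every packet of kind $i$ in the top $(r_i-2)^+$ bands separates all these points from $x$. There are thus at least $(1+2\nu)(r-4)\ell/b$ separating packets.

For one separating packet, the probability that some cube occupied by a given group has the same label as the cube of $F^tx$ is at most $2^{n-b}$. The tables are independent, and $(1-n/b)(1+2\nu)\ge1+\nu$ for large $S$. So the probability that some point with given $(r_1,r_2)$ produces the same packets as $x$ is at most
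\[
9\cdot2^{(r+2)\ell-(1+\nu)(r-4)\ell}=9\cdot2^{(6+4\nu-\nu r)\ell}\le9\cdot2^{-\ell}.
\]
There are at most $(m+2)^2$ pairs $(r_1,r_2)$.

{\it Step 4: fixing the code.} The $o(s)$ terms and the thresholds on $s$ depend on $x$ only through the sequence $E_s$ in \eqref{osel}. By Egorov's theorem they are uniform on a set $\Omega'$ with $\mu(\Omega')\ge1-\eta/2$. For $x\in\Omega'$ and large $S$, Steps 2 and 3 bound the probability of failure at some $s\in(s_0,S]$ by
\[
\Gamma S\exp\big(-s_0/(\Gamma b)\big)=o(1/S).
\]
Failure depends only on the code, on $x(a)$ and on $a$ modulo $S$. Integrate over $\Omega'$ and sum over the $S$ residues. It follows that there is one code for which, for every $a$, the set of failing states $x(a)\in\Omega'$ has measure at most $\eta/2$. Since $x(a)$ has law $\mu$, we get $R(\eps,\eta)\le(c'+o(1))\ln\log(1/\eps)$ for every $\eta>0$ and $c'>c$. Theorem 3 is proved. $\square$

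\section{Examples. Chua and Lorenz systems}

{\it Chua system}. The master considered in \cite{FAE08} is
\[
\dot x_1=p(-x_1+\ph(x_1)+x_2),\qquad\dot x_2=x_1-x_2+x_3,\qquad\dot x_3=-qx_2,
\]
with output $y_1=x_1$ and a piecewise linear $\ph$. It is observable, and the numerator of its transfer function is $p(s^2+s+q)$. For $p>0$ and $q>1/4$, assumptions A1 and A2 hold with $\kappa_0\ln2=1/2$. Theorems 1 and 2(a) need no smoothness, so they apply to every compact invariant set of positive entropy. The existence of such a set has been proved for particular parameter values \cite{Galias97}. On such a set uniform synchronization always leaves a nonzero error. For exponential transients slower than $\exp(-t/2)$, the layered coder and the static feedback make this error doubly exponentially small in $R$, and no scheme does better in order.

{\it Lorenz system}. With the classical parameters the Lorenz flow has a mixing SRB measure \cite{Tucker02,LMP05}. After the vector field is cut off outside an absorbing set, Theorem 3 applies to its remote estimation by Remark 2. The usual numerical values of the exponents are $\lambda\ln2\approx0.906$ and $\sigma\ln2\approx14.57$. For $\kappa=\lambda$, Eq.~\eqref{c} gives $c\approx2.258\lambda$. Asymptotically, each doubling of the number of correct digits thus costs $c\ln2\approx2.05$ bits per unit time.

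\section{Conclusions}

When synchronization over a one-way channel must be uniform in the switch-on time, a chaotic master has no finite capacity threshold. Higher precision forces the coder to repeat the information produced by the master more often. For exponential transients this leads to a double exponential dependence of the best limit error on the capacity. Under assumption A4, and for the transient rates stated in Theorem 3, the constant in this law depends only on the positive Lyapunov exponent and the rate of the transient.

The coders constructed here establish limits of performance. They use an exact model and large tables, and no claim is made about their complexity. The exact constant remains to be found for the worst-case criterion at a fixed $\kappa$, for faster transients, and for attractors with several positive exponents.

\appendix
\section*{Appendix}

{\it Passification theorem} \cite{Fradkov74}, in the form used in \cite{FAE07}. Let the linear part be hyper-minimum phase, and let $\varkappa>0$ be less than the distance from the zeros of its numerator to the imaginary axis. Then there are $P=P\trn>0$ and $K$ such that $PA_K+A_K\trn P\le-2\varkappa P$ and $PB=C\trn$.

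The next two results are stated in the literature for compact manifolds. They apply here after the vector field is cut off outside a neighborhood of $\Omega$ and placed on a torus.

{\it Yomdin's reparametrization theorem} \cite{Yomdin87,Buzzi97}. Let $F$ be $C^\infty$ and let $\nu>0$. There are $r>0$ and $\Gamma$ such that for all $x$ and $T$, the set $\{x':\|F^kx'-F^kx\|\le r,\ 0\le k\le T\}$ is covered by the images of $[0,1]^n$ under at most $\Gamma2^{\nu T}$ maps $\psi$ with $\|D(F^k\circ\psi)\|\le1$ for $0\le k\le T$.

By the definition of $h$, at most $\Gamma2^{(h+\nu)T}$ such sets cover $\Omega$. Divide each unit cube into $O(\delta^{-n})$ cubes of diameter $\delta/\Gamma$, and choose a point of $\Omega$ in each image that meets $\Omega$. Using \eqref{L} between the integer instants, we obtain \eqref{cover} with $\bar h=h+2\nu$.

{\it Unstable partitions} \cite{LS82,LY85}. Under A4 there is a measurable partition $\zeta$ of the support of $\mu$ such that $F^{-1}\zeta$ refines $\zeta$, $H(F^{-1}\zeta\mid\zeta)=h_\mu(F)$, and almost every atom lies in an unstable manifold. Since $\lambda$ is the only positive exponent, for almost every $y$ and all $y'\in\zeta(y)$ we have
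\begin{align}
\limsup_{p\to\infty}p^{-1}\log\|F^{-p}y'-F^{-p}y\|\le-\lambda.\label{unst}
\end{align}

{\it Oseledets estimates} \cite{BP07}. Under A4 let $\Pi_+,\Pi_0,\Pi_-$ be the projections of the Oseledets splitting. For almost every $x$ there is a sequence $1\le E_s=2^{o(s)}$ such that, for integers $t,t'\in[0,(2+\kappa/\lambda)s]$,
\begin{align}
\begin{gathered}
\|DF^{t-t'}(x_{t'})\Pi_+\|\le E_s2^{\lambda(t-t')},\qquad\|DF^{t-t'}(x_{t'})\Pi_0\|\le E_s,\\
\|DF^{t-t'}(x_{t'})\Pi_-\|\le E_s2^{-\sigma(t-t')}\quad\text{if }t\ge t'.
\end{gathered}\label{osel}
\end{align}
The first two bounds hold in both directions of time. They therefore also give lower bounds along the unstable and neutral directions.

{\bf Lemma 2.} {\it Under the assumptions of Theorem 3, for almost every $x$ and all large $s$ the following statements hold, uniformly in $x'$ and in the integers $t,t'$. Here $\delta_t=F^tx'-F^tx$.

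(i) Fix $\gamma_0>0$. If $x'\in\mR^n$, $0\le t'\le t\le(2+\kappa/\lambda)s$ and $2^{\lambda(t-t')}\|\delta_{t'}\|\le2^{-\gamma_0s}$, then $\|\delta_t\|\le6E_s2^{\lambda(t-t')}\|\delta_{t'}\|$.

(ii) There is $\gamma>0$, depending only on $\kappa$ and $\lambda$, such that \eqref{lin} holds for every $s$-critical $x'$.}

{\it Proof}. Since $F$ is $C^2$, we have $\delta_{t+1}=DF(x_t)\delta_t+\rho_t$, where $\|\rho_t\|\le\Gamma\|\delta_t\|^2$ as long as $\|\delta_t\|\le1$.

(i) Put $f_i=2^{-\lambda i}\|\delta_{t'+i}\|$ for $0\le i\le t-t'$, and suppose that $f_j\le6E_sf_0$ for all $j<i$. Variation of constants and \eqref{osel} give
\[
f_i\le3E_sf_0+\Gamma E_s\sum_{j<i}2^{\lambda j}f_j^2\le3E_sf_0+\Gamma sE_s^32^{-\gamma_0s}f_0.
\]
For large $s$ this is at most $6E_sf_0$, which completes the induction.

(ii) Put $\gamma_1=(v-1/2)/2$ and $t_0=\lceil\gamma_1s\rceil$. Consider the integers $t$ with $t_0\le t\le s+\kappa s/(\kappa+\lambda)$. On this range $\|\delta_t\|\le2^{-\gamma_2s}$ for some $\gamma_2>0$ that depends only on $\kappa$ and $\lambda$. For $t\le s$ this follows from criticality. For $t>s$ it follows from (i) with $t'=s$, because $\lambda\kappa/(\kappa+\lambda)<\kappa$.

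Solve the recursion for the unstable and neutral components from time $s$, and for the stable component from time $t_0$:
\begin{align}
\delta_t=DF^{t-s}(x_s)(\Pi_++\Pi_0)\delta_s+DF^{t-t_0}(x_{t_0})\Pi_-\delta_{t_0}+\Sigma_t.\label{green}
\end{align}
Here $\Sigma_t$ is a sum of $O(s)$ terms $\pm DF^{t-i-1}(x_{i+1})\Pi\rho_i$. For $\Pi=\Pi_+,\Pi_0$ the index runs over $\min(s,t)\le i<\max(s,t)$, and for $\Pi=\Pi_-$ over $t_0\le i<t$.

Introduce the weight $W_t=\max\{2^{-2\kappa(t-t_0)},U_t\}$. It is nonincreasing for $t\le s$. It equals $U_t$ for $t\ge vs$, because there
\begin{align}
2^{-2\kappa(t-t_0)}\le\Gamma2^{-\kappa s-2\kappa\gamma_1s}.\label{stab}
\end{align}
Also $2^{2\kappa t}W_t$ is nondecreasing. By these properties, \eqref{osel} and $\sigma\ge2\kappa$, each term of $\Sigma_t$ has norm at most $\Gamma E_s\|\delta_i\|^2W_t/W_i$. With $V=\max_t\|\delta_t\|/W_t$, we get
\[
\|\Sigma_t\|\le\Gamma sE_s2^{-\gamma_2s}VW_t.
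\]
The first two terms on the right of \eqref{green} have norm at most $\Gamma E_sW_t$. Hence $V\le\Gamma E_s$ for large $s$, and $\|\Sigma_t\|\le2^{-\gamma_2s+o(s)}W_t$. For $t\ge vs$, the second term of \eqref{green} has norm at most $2^{-2\kappa\gamma_1s+o(s)}U_t$ by \eqref{stab}. This proves \eqref{lin} with any $\gamma<\min(\gamma_2,2\kappa\gamma_1)$. $\square$

\end{document}
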